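\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\T}{\intercal}
\newcommand{\bq}{\boldsymbol{q}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A short proof of the TAP equations for the MSK model]
{A short proof of the high-temperature TAP equations for the multi-species
Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Wu's theorem on the
Thouless-Anderson-Palmer (TAP) equations for the multi-species
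Sherrington-Kirkpatrick model. It covers the same high-temperature range, for
convex and non-convex models, and gives the same error $N^{-1/2}$ in every
$L^p$. The error is expressed exactly through the cumulant generating function
of the cavity field, and is then bounded by two applications of the Gaussian
Poincar\'e inequality.
\end{abstract}

\maketitle

\section{Introduction and Main results}

In the multi-species Sherrington-Kirkpatrick (MSK) model of \cite{BCMT}, each
spin has one of finitely many types, and the variance of a coupling depends on
the two types that it joins. With one type this is the Sherrington-Kirkpatrick
(SK) model \cite{SK}. Wu \cite{Wu} showed that at high temperature the
magnetizations of the MSK model approximately solve a system of TAP equations,
whether or not the matrix of variances is positive semi-definite. The purpose of
this note is to prove that theorem more simply. We begin with the notation.

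\subsection{MSK model}
Partition $\{1,\dots,N\}$ into species $I_1,\dots,I_m$. Let
$\Delta^2=(\Delta^2_{s,t})$ be a nonzero symmetric $m\times m$ matrix with
nonnegative entries. The model is called convex if $\Delta^2$ is positive
semi-definite. Let $(g_{ij})_{i<j}$ be independent centered Gaussian variables
with $\E g_{ij}^2=\Delta^2_{s,t}$ for $i\in I_s$, $j\in I_t$, and put
$g_{ji}=g_{ij}$. For $\beta>0$ and $h\in\R$, the Hamiltonian is
\[
 H_N(\sigma)=\frac{\beta}{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j
 +h\sum_i\sigma_i,\qquad \sigma\in\{-1,1\}^N .
\]
We write $\la\cdot\ra$ for the average over independent replicas
$\sigma^1,\sigma^2,\dots$ drawn from the probability measure proportional to
$e^{H_N}$.

The proportions of the species are recorded in
$\Lambda=\diag(\lambda_1,\dots,\lambda_m)$, where $\lambda_t>0$ and
$\sum_t\lambda_t=1$. The convention of \cite{DW,Wu} is to identify $\lambda_t$
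with $|I_t|/N$. We need only that, for some constant $L$,
\begin{equation}\label{eq:prop}
 \bigl||I_t|-\lambda_tN\bigr|\le L\sqrt N,\qquad t=1,\dots,m .
\end{equation}

\subsection{TAP equations}
The equations go back to Thouless, Anderson and Palmer \cite{TAP}. For the SK
model with $\beta<1/2$, Talagrand \cite[Section 1.7]{Tal} derived them from
overlap concentration, with bounds on all moments of the error. Chatterjee
\cite{Cha} gave a proof by Stein's method. The underlying central limit theorem
for cavity fields was developed further by Chen \cite{Chen} and by Wee and
Tatikonda \cite{WT}. The dynamical proof of Adhikari, Brennecke, von Soosten and
Yau \cite{ABSY} bounds the second moment for $\beta^2<\log2$, and reaches higher
moments in a range that depends on the moment. Hachem \cite{Hac} adapted its
second-moment estimates to general variance profiles. For the planted SK model
with $\beta<1$, moments of the TAP error are estimated in the recent works
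\cite{DHMR,HLY} on sampling. The first of these also combines the cavity method
with Gaussian concentration.

Wu's proof for the MSK model follows Talagrand's, with the overlap concentration
of Dey and Wu \cite{DW} as input. To bound the $2k$-th moment, it differentiates
an interpolation on $2k$ replicas $2k$ times, and shows by counting indices that
the lower derivatives vanish at one endpoint. It then approximates the
numerators and denominators of two cavity formulas. Finally, it compares the
fixed point equations at two nearby temperatures.

\subsection{Main results}
Throughout, $\eta$ is a standard Gaussian variable and $\bq\in[0,1]^m$ solves
\begin{equation}\label{eq:q}
 q_t=\E\tanh^2\bigl(\beta\eta\sqrt{(\Delta^2\Lambda\bq)_t}+h\bigr),
 \qquad t=1,\dots,m.
\end{equation}
A solution exists by Brouwer's theorem, and we do not use uniqueness. Let $\rho$
be the spectral radius of $\Delta^2\Lambda$. Set $\alpha=1$ for a convex model
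and $\alpha=2$ otherwise. The threshold of \cite{DW,Wu} is
\[
 \beta_0=(4\alpha\rho)^{-1/2}.
\]
Constants $C$ may change from line to line. They depend only on $m$, $L$, the
order of the moment considered, and upper bounds for
\[
 K:=4\beta^2\max_{s,t}\Delta^2_{s,t},\qquad \max_t\lambda_t^{-1},\qquad
 (1-\beta/\beta_0)^{-1}.
\]

Fix a site $i$. Let $H_-$ be obtained from $H_N$ by deleting the terms that
contain $\sigma_i$, without changing the factor $\beta/\sqrt N$. Let
$\la\cdot\ra_-$ be its Gibbs average over the other $N-1$ spins. The centered
and rescaled overlap of two replicas of this cavity system is the vector
$Y_{\ell\ell'}\in\R^m$ with coordinates
\[
 Y^{(t)}_{\ell\ell'}=\frac1{\sqrt{\lambda_tN}}
 \Bigl(\sum_{j\in I_t\setminus\{i\}}\sigma_j^\ell\sigma_j^{\ell'}
 -\lambda_tNq_t\Bigr).
\]

\begin{thm}\label{thm:overlap}
Assume \eqref{eq:prop} and $\beta<\beta_0$. With
$\gamma=(1-\beta^2/\beta_0^2)/4$, we have
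\[
 \E\bigl\la\exp(\gamma|Y_{12}|^2)\bigr\ra_-\le C .
\]
\end{thm}

This is a version of \cite[Theorem 1.7]{DW} for the cavity system. Its proof is
Lata\l a's argument \cite[Section 1.4]{Tal}, as adapted in \cite{DW}. We claim
no novelty for it, and include it in Section~\ref{sec:overlap} so that no result
about spin glasses has to be assumed. The main theorem is the following.

\begin{thm}\label{thm:main}
Assume \eqref{eq:prop} and $\beta<\beta_0$. Let $h\in\R$, let $k\ge1$ be an
integer, and let $i\in I_s$. With
$b_s=\beta^2(\Delta^2\Lambda(\boldsymbol1-\bq))_s$, we have
\begin{equation}\label{eq:strong}
 \E\Bigl(\artanh\la\sigma_i\ra
 -\frac\beta{\sqrt N}\sum_{j\ne i}g_{ij}\la\sigma_j\ra-h
 +b_s\la\sigma_i\ra\Bigr)^{2k}\le\frac C{N^k}.
\end{equation}
In particular, since $\tanh$ is $1$-Lipschitz,
\begin{equation}\label{eq:tap}
 \E\Bigl(\la\sigma_i\ra-\tanh\Bigl(
 \frac\beta{\sqrt N}\sum_{j\ne i}g_{ij}\la\sigma_j\ra+h
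 -b_s\la\sigma_i\ra\Bigr)\Bigr)^{2k}\le\frac C{N^k}.
\end{equation}
\end{thm}

Inequality \eqref{eq:tap} is \cite[Theorem 1.2]{Wu}. Under the convention of
that paper, no rate of convergence of the proportions is required. Indeed,
suppose that $|I_t|/N$ has a positive limit for each $t$, and that $\beta$ is
below the limiting threshold. Taking $\lambda_t=|I_t|/N$ and $L=0$ gives
\eqref{eq:tap} with one constant for all large $N$. For the remaining $N$, the
left side is at most $4^k$.

\begin{ex}[Bipartite model]
Let $m=2$, $\Delta^2_{1,1}=\Delta^2_{2,2}=0$ and $\Delta^2_{1,2}=1$. The
condition $\beta<\beta_0$ reads $8\beta^2\sqrt{\lambda_1\lambda_2}<1$, and the
Onsager coefficients are $b_1=\beta^2\lambda_2(1-q_2)$ and
$b_2=\beta^2\lambda_1(1-q_1)$.
\end{ex}

Here is how the three steps of Wu's proof are avoided. Let $\psi$ be the
cumulant generating function of the centered cavity field. The error in
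\eqref{eq:strong} is an exact linear expression in $\psi'(u)-b_su$, see
\eqref{eq:identity}. So one estimate suffices, and no ratios have to be
approximated. That estimate is a statement about an arbitrary bounded centered
measure on $\R^n$. It follows from the Poincar\'e inequality and takes two
derivatives, whatever the value of $k$. Lastly, Theorem~\ref{thm:overlap}
centers the cavity overlap at the original $\bq$, so no second fixed point
appears.

The tools themselves are known. Iterating a Poincar\'e-type inequality is a
standard device in higher-order concentration, see \cite{AW}. Closest to our use
of it is the work of Bobkov, Chistyakov and G\"otze \cite{BCG}, who improve the
normal approximation of random projections by bounding the Hessian of their
characteristic function.

\section{Proof of main results}

We write $|\cdot|$ for the Euclidean norm of a vector or the Hilbert-Schmidt
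norm of a matrix, and $\|X\|_p=(\E|X|^p)^{1/p}$. The key estimate compares a
random projection with the law $\mathrm N(0,b)$, whose cumulant generating
function has derivative $bu$.

\begin{thm}\label{thm:key}
Let $p\ge2$ and $0\le b\le K$. Let $\la\cdot\ra_\mu$ denote the average over
independent samples $x,x^1,x^2$ from a finitely supported probability measure
$\mu$ on $\{x\in\R^n:|x|^2\le K\}$, and assume $\la x\ra_\mu=0$. For a standard
Gaussian vector $z\in\R^n$, put
\[
 \psi(u)=\log\la e^{u\,z\cdot x}\ra_\mu,\qquad
 \varepsilon=\bigl\la\bigl||x|^2-b\bigr|\bigr\ra_\mu
 +\bigl\la(x^1\cdot x^2)^2\bigr\ra_\mu^{1/2}.
\]
Then $\|\psi'(u)-bu\|_p\le C\varepsilon$ for all $|u|\le1$, where $C$ depends
only on $p$ and $K$.
\end{thm}

We use the $L^p$ form of the Gaussian Poincar\'e inequality, and recall its
proof by Maurey and Pisier \cite{Pis}.

\begin{lem}\label{lem:poincare}
Let $G:\R^n\to\R^d$ be smooth, with $G$ and $\nabla G$ of at most exponential
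growth. For $p\ge2$ and $c_p=\frac\pi2\|\eta\|_p$,
\[
 \|G(z)-\E G(z)\|_p\le c_p\|\nabla G(z)\|_p .
\]
\end{lem}

\begin{proof}
Let $z'$ be an independent copy of $z$, and
$z_\theta=z\sin\theta+z'\cos\theta$. The pair
$(z_\theta,\partial_\theta z_\theta)$ has the law of $(z,z')$. By the
inequalities of Jensen and Minkowski,
\[
 \|G(z)-\E G(z)\|_p\le\|G(z)-G(z')\|_p
 \le\int_0^{\pi/2}\|\partial_\theta G(z_\theta)\|_p\,d\theta
 =\frac\pi2\|\nabla G(z)z'\|_p .
\]
Now condition on $z$. A fixed matrix $B$ with rows $B_a$ satisfies
$\|Bz'\|_p^2\le\sum_a\|B_a\cdot z'\|_p^2=|B|^2\|\eta\|_p^2$, by the triangle
inequality in $L^{p/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Let $U(y)=(y-bu)e^{uy}$ and $F(z)=\la U(z\cdot x)\ra_\mu$. Then
\[
 \psi'(u)-bu=F(z)/\la e^{u\,z\cdot x}\ra_\mu ,
\]
and the denominator is at least $1$ by Jensen's inequality. Applying
Lemma~\ref{lem:poincare} to $F$ and then to $\nabla F$, we get
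\begin{equation}\label{eq:twice}
 \|\psi'(u)-bu\|_p\le\|F\|_p
 \le|\E F|+c_p|\E\nabla F|+c_p^2\|\nabla^2F\|_p .
\end{equation}
For fixed $x$, the variable $z\cdot x$ is centered Gaussian with variance
$v=|x|^2\le K$. Hence $\|U''(z\cdot x)\|_p\le C$, and
\begin{align*}
 \E U(z\cdot x)&=u(v-b)e^{u^2v/2}=O(|v-b|),\\
 \E U'(z\cdot x)&=\bigl(1+u^2(v-b)\bigr)e^{u^2v/2}=e^{u^2b/2}+O(|v-b|).
\end{align*}
The first line gives $|\E F|\le C\varepsilon$. The second gives
$|\E\nabla F|=|\la x\,\E U'(z\cdot x)\ra_\mu|\le C\varepsilon$, because the
constant $e^{u^2b/2}$ multiplies $\la x\ra_\mu=0$. Finally,
$\nabla^2F=\la xx^\T U''(z\cdot x)\ra_\mu$, so the inequalities of Minkowski and
Cauchy-Schwarz give
\[
 \|\nabla^2F\|_p^2
 =\bigl\|\bigl\la(x^1\cdot x^2)^2\,U''(z\cdot x^1)\,U''(z\cdot x^2)
 \bigr\ra_\mu\bigr\|_{p/2}
 \le C\bigl\la(x^1\cdot x^2)^2\bigr\ra_\mu\le C\varepsilon^2 .
\]
All three terms on the right of \eqref{eq:twice} are thus at most
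$C\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $p=2k$. For $j\in I_t\setminus\{i\}$, write $\beta g_{ij}/\sqrt N=w_jz_j$,
where $w_j^2=\beta^2\Delta^2_{s,t}/N$ and $z=(z_j)_{j\ne i}$ is a standard
Gaussian vector independent of $H_-$. Define
\[
 x_j=w_j\bigl(\sigma_j-\la\sigma_j\ra_-\bigr),\qquad
 y=h+\sum_{j\ne i}w_jz_j\la\sigma_j\ra_-,\qquad
 \psi(u)=\log\la e^{u\,z\cdot x}\ra_- .
\]

\smallskip\noindent\emph{Step 1: an identity for the error.}
We have $H_N=H_-+\sigma_i(y+z\cdot x)$. Therefore, for $u=\pm1$, the Gibbs
probability of $\{\sigma_i=u\}$ is proportional to $e^{uy+\psi(u)}$, and the
Gibbs mean of $z\cdot x$ given $\sigma_i=u$ is $\psi'(u)$. It follows that
\[
 \artanh\la\sigma_i\ra=y+\frac{\psi(1)-\psi(-1)}2,\qquad
 \frac\beta{\sqrt N}\sum_{j\ne i}g_{ij}\la\sigma_j\ra+h
 =y+\la\psi'(\sigma_i)\ra .
\]
Put $\delta(u)=\psi'(u)-b_su$ and subtract the two equations:
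\begin{equation}\label{eq:identity}
 \artanh\la\sigma_i\ra-\frac\beta{\sqrt N}\sum_{j\ne i}g_{ij}\la\sigma_j\ra
 -h+b_s\la\sigma_i\ra
 =\frac12\int_{-1}^1\delta(u)\,du-\la\delta(\sigma_i)\ra .
\end{equation}
Since $|\la\delta(\sigma_i)\ra|\le|\delta(1)|+|\delta(-1)|$, the $L^p$ norm of
the right side is at most $3\sup_{|u|\le1}\|\delta(u)\|_p$.

\smallskip\noindent\emph{Step 2: the bound on $\delta$.}
We have $\la x\ra_-=0$, $|x|^2\le K$ and $0\le b_s\le K$. So, conditionally on
$H_-$, Theorem~\ref{thm:key} applies to the law of $x$ under $\la\cdot\ra_-$.
Write $\|f\|_{p,-}=(\E\la|f|^p\ra_-)^{1/p}$. Averaging over $H_-$ and using
Jensen's inequality, we obtain
\begin{equation}\label{eq:delta}
 \sup_{|u|\le1}\|\delta(u)\|_p
 \le C\|x^1\cdot x^1-b_s\|_{p,-}+C\|x^1\cdot x^2\|_{p,-}.
\end{equation}
Let $D_{\ell\ell'}=\sum_{j\ne i}w_j^2\sigma_j^\ell\sigma_j^{\ell'}
-\beta^2(\Delta^2\Lambda\bq)_s$. For $\ell\in\{1,2\}$, the product
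$x^1\cdot x^\ell$ is the average over $\sigma^3,\sigma^4$ of
\[
 \sum_{j\ne i}w_j^2(\sigma_j^1-\sigma_j^3)(\sigma_j^\ell-\sigma_j^4)
 =D_{1\ell}-D_{14}-D_{3\ell}+D_{34}.
\]
By Jensen's inequality and the symmetry between replicas, the right side of
\eqref{eq:delta} is therefore at most $C|D_{11}-b_s|+C\|D_{12}\|_{p,-}$. With
$n_t=|I_t\setminus\{i\}|$, we have
\[
 D_{11}-b_s=\beta^2\sum_t\Delta^2_{s,t}\Bigl(\frac{n_t}N-\lambda_t\Bigr),
 \qquad
 D_{12}=\frac{\beta^2}{\sqrt N}\sum_t\Delta^2_{s,t}\sqrt{\lambda_t}\,
 Y_{12}^{(t)} .
\]
Thus $|D_{11}-b_s|\le C/\sqrt N$ by \eqref{eq:prop}, and
$\|D_{12}\|_{p,-}\le C/\sqrt N$ by Theorem~\ref{thm:overlap}. Together with
Step 1, this proves \eqref{eq:strong}. \qed

\subsection{Proof of Theorem~\ref{thm:overlap}}\label{sec:overlap}
All site indices in this subsection differ from $i$. Let $(\zeta_j)$ be
independent centered Gaussian variables, independent of the couplings, with
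variance $\beta^2(\Delta^2\Lambda\bq)_t$ for $j\in I_t$. For $0\le r\le1$, let
$\nu_r$ be the expected Gibbs average for
\[
 H_r(\sigma)=\sqrt r\,\frac\beta{\sqrt N}\sum_{j<j'}g_{jj'}\sigma_j\sigma_{j'}
 +\sum_j\bigl(\sqrt{1-r}\,\zeta_j+h\bigr)\sigma_j ,
\]
so that $\nu_1=\E\la\cdot\ra_-$. The symmetric matrix
$A=\Lambda^{1/2}\Delta^2\Lambda^{1/2}$ is similar to $\Delta^2\Lambda$, and is
positive semi-definite when $\alpha=1$. Hence
$Q_{\ell\ell'}=Y_{\ell\ell'}^\T AY_{\ell\ell'}$ and
$W_{\ell\ell'}=|Y_{\ell\ell'}|^2$ satisfy
\begin{equation}\label{eq:Q}
 -(\alpha-1)\rho\,W_{\ell\ell'}\le Q_{\ell\ell'}\le\rho\,W_{\ell\ell'} .
\end{equation}

\smallskip\noindent\emph{Step 1: the derivative in $r$.}
Let $0<r<1$ and $\dot H_r=\partial_rH_r$. For two fixed configurations, put
$S_t=\sum_{j\in I_t\setminus\{i\}}\sigma_j^\ell\sigma_j^{\ell'}$. Completing the
square gives
\[
 c_{\ell\ell'}:=\E\dot H_r(\sigma^\ell)H_r(\sigma^{\ell'})
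 =\frac{\beta^2}{4N}S^\T\Delta^2S-\frac{\beta^2}2S^\T\Delta^2\Lambda\bq
 +\mathrm{const}
 =\frac{\beta^2}4Q_{\ell\ell'}+\mathrm{const},
\]
where the constants do not depend on the configurations. Note that
$c_{\ell\ell}$ is itself constant. For a deterministic function $f$ of $n$
replicas and $\ell\le n$, Gaussian integration by parts gives
\[
 \nu_r\bigl(f\dot H_r(\sigma^\ell)\bigr)
 =\nu_r\Bigl(f\Bigl(\sum_{\ell'\le n}c_{\ell\ell'}-n\,c_{\ell,n+1}\Bigr)\Bigr).
\]
For $f=f(\sigma^1,\sigma^2)$, we use this with $n=2$ and $n=3$. The constants
cancel, and
\begin{equation}\label{eq:deriv}
\begin{aligned}
 \frac d{dr}\nu_r(f)
 &=\nu_r\Bigl(f\bigl(\dot H_r(\sigma^1)+\dot H_r(\sigma^2)
 -2\dot H_r(\sigma^3)\bigr)\Bigr)\\
 &=\frac{\beta^2}2\,\nu_r\bigl(f\,(Q_{12}-2Q_{13}-2Q_{23}+3Q_{34})\bigr).
\end{aligned}
\end{equation}

\smallskip\noindent\emph{Step 2: monotonicity.}
Let $u>0$, $W=W_{12}$, and $W'=W_{\ell\ell'}$ with $\ell\ne\ell'$. By convexity,
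$u(W'-W)e^{uW}\le e^{uW'}-e^{uW}$. Since $W$ and $W'$ have the same law under
$\nu_r$, we get $\nu_r(W'e^{uW})\le\nu_r(We^{uW})$. Thus \eqref{eq:Q} and
\eqref{eq:deriv} give
\[
 \frac d{dr}\nu_r(e^{uW})\le\kappa\,\nu_r(We^{uW}),\qquad
 \kappa=2\alpha\rho\beta^2=\frac{\beta^2}{2\beta_0^2}.
\]
Let $a=\gamma+\kappa=(1+\beta^2/\beta_0^2)/4<1/2$. The function
$r\mapsto\nu_r(e^{(a-\kappa r)W})$ is continuous on $[0,1]$, and its derivative
on $(0,1)$ is nonpositive. Therefore $\nu_1(e^{\gamma W})\le\nu_0(e^{aW})$.

\smallskip\noindent\emph{Step 3: the endpoint $r=0$.}
Under $\nu_0$ the signs $\sigma_j^1\sigma_j^2$ are independent. By \eqref{eq:q}
they have mean $q_t$ for $j\in I_t$. So the coordinates of $Y_{12}$ are
independent, and their means are bounded by $C$ because of \eqref{eq:prop}.
Hoeffding's lemma states that $\E e^{u(X-\E X)}\le e^{u^2/2}$ when $|X|\le1$. It
gives
\[
 \nu_0\bigl(\exp(uY_{12}^{(t)})\bigr)\le\exp\bigl(C|u|+v_tu^2/2\bigr),
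 \qquad v_t=\frac{n_t}{\lambda_tN}\le1+\frac C{\sqrt N},
\]
for all $u\in\R$. Substituting $u=\sqrt{2a}\,\eta$ and averaging over $\eta$, we
obtain
\[
 \nu_0(e^{aW})\le\prod_{t=1}^m\E\exp\bigl(C|\eta|+av_t\eta^2\bigr).
\]
Since $a<1/2$, the right side is at most $C$ once $N$ exceeds a constant. For
smaller $N$, it suffices that $W\le CN$. \qed

\end{document}
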